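\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\eb}{\bar{\epsilon}}

\begin{document}

\title{\textbf{A One-Step Proof of the Complexity Bounds for a Finite-Difference Trust-Region Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davar and Grapiglia showed that their finite-difference trust-region method TRFD-S finds an $\eb$-approximate stationary point of a smooth function on a closed convex subset of $\R^n$ within $\mathcal{O}(n\eb^{-2})$ function evaluations, where $\eb$ is a rescaled tolerance. We derive their theorem, with its explicit constants, by summing one inequality that holds at accepted and rejected steps alike. The proof needs neither a lower bound on the trust-region radius nor separate counts of successful and unsuccessful iterations. The same inequality gives their bounds for convex and Polyak--\L{}ojasiewicz functions. It also shows that the corresponding orders, $\mathcal{O}(n\eb^{-1})$ and $\mathcal{O}(n\log(\eb^{-1}))$, hold uniformly over all admissible initial radii.
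\end{abstract}

\section{Introduction}

\subsection{Problem and Contributions}

This note concerns the problem
\begin{equation}\label{problem}
\text{Minimize } f(x)\quad\text{subject to } x\in\Omega,
\end{equation}
in which $\Omega\subseteq\R^n$ is closed and convex, $\nabla f$ is $L$-Lipschitz, and only values of $f$ are available. Building on their method for composite problems \cite{trfd}, Davar and Grapiglia \cite{DG} introduced TRFD-S, a trust-region method for \eqref{problem} with finite-difference gradients. Its inputs include a tolerance $\epsilon$ and a guess $\sigma$ for $L$. Write $\eb=(L/\sigma)\epsilon$. Their main theorem \cite[Theorem 3.10]{DG} bounds the number of iterations needed to reach an $\eb$-approximate stationary point by an explicit quantity of order $\eb^{-2}$. Their Theorems 3.19 and 3.25 treat convex and Polyak--\L{}ojasiewicz (P-L) functions.

The analysis in \cite{DG} follows the standard scheme for trust-region methods \cite{CGT22}. One bounds the radius from below by induction, uses this bound to count the successful iterations, and then counts the unsuccessful ones in terms of the successful ones. Chaudhry and Scheinberg \cite[Section 2]{CS} give a compact derivative-free version of this scheme, and it remains in use in more recent work such as \cite{sirotenko}. Curtis, Lubberts and Robinson \cite{CLR} obtained concise analyses, but for other radius updates.

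We replace the three stages by one observation. Fix a reference radius $r$, proportional to the accuracy sought. A step can be rejected only if $\Delta_k>2r$, so a rejection moves the radius towards $r$. An accepted step with $\Delta_k\leq r/2$ also moves the radius towards $r$. Any other accepted step decreases $f$ substantially. Quantitatively, there is a constant $c$ such that
\[
\frac{c}{\eb^{2}}\,f(x_k)+\left|\log_2\frac{\Delta_k}{r}\right|
\]
drops by at least one at each iteration until the target is met (Lemma \ref{lem:step}). The main theorem is the sum of these inequalities.

The inequality holds on whichever side of $r$ the radius lies, so $r$ may be changed during the run. This gives the convex and P-L theorems. As a result, the following parts of \cite{DG} are no longer needed:
\begin{itemize}
\item the three inductive lower bounds on the radius (Lemmas 3.7, 3.16, 3.22);
\item the separate counts of iterations of each type (Lemmas 3.8, 3.9, 3.17, 3.23);
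\item the comparisons between stopping times (Lemmas 3.18, 3.24).
\end{itemize}
The three theorems, which rest on seventeen lemmas in \cite{DG}, follow here from four short ones. The assumptions are the same, no constant is worse, and no result of \cite{DG} or \cite{trfd} is taken for granted. In addition, the reciprocal of the initial radius can be removed from the leading terms of the convex and P-L bounds (Remark \ref{rem:small}).

Several ingredients come from earlier work. The idea of penalizing logarithmically both too small and too large stepsizes is borrowed from the drift analysis of the $(1+1)$ evolution strategy by Akimoto, Auger and Glasmachers \cite{AAG}; see also \cite{MFSA}. Potentials that combine $f$ with a squared radius or stepsize appear in \cite{BCMS,BKLL}. Kolzenburg and Richt\'arik \cite[Appendix A.7]{KR} use one to shorten a counting argument for another method, while keeping a radius invariant. The model error estimates and the fact that small radii force acceptance are classical \cite{CGT00} and appear in \cite{DG}; we reprove them. The two elementary summations in the convex and P-L cases are those of gradient descent \cite{nesterov}. Our contribution is the one-step inequality for TRFD-S, in a form that loses nothing in the constants.

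\subsection{Contents}

Section \ref{sec:2} fixes the setting and defines the potential. Section \ref{sec:3} recalls the method, proves the one-step inequality, and deduces the three complexity bounds, including their versions for unrelaxable bound constraints.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_i$ for the $i$-th coordinate vector, and $\log$ for the natural logarithm. Results of \cite{DG} are numbered as in its version of June 30, 2026.

\section{Assumptions and Auxiliary Results}\label{sec:2}

All assumptions are those of \cite{DG} and keep their labels. The first two are in force throughout.
\begin{mdframed}
\textbf{A1.} The set $\Omega\subseteq\R^n$ is nonempty, closed and convex, and $f$ may be evaluated outside it.\\
\textbf{A2.} The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, with $L>0$.
\end{mdframed}
Integrating $\nabla f$ along a segment gives
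\begin{equation}\label{taylor}
|f(x+d)-f(x)-\langle\nabla f(x),d\rangle|\leq\frac{L}{2}\|d\|^2 .
\end{equation}
Let $\Dm>0$ be the largest radius allowed in the method. For $x\in\Omega$ and $g\in\R^n$, put
\begin{equation}\label{psi}
\eta(x,g)=\frac{1}{\Dm}\max\left\{-\langle g,s\rangle:\ x+s\in\Omega,\ \|s\|\leq\Dm\right\},
\qquad \psi(x)=\eta(x,\nabla f(x)).
\end{equation}
Thus $\psi$ is the stationarity measure $\psi_{\Dm}$ of \cite{DG}. If $\Omega=\R^n$, then $\psi(x)=\|\nabla f(x)\|$.

We state the usual finite-difference estimate for steps of either sign.

\begin{lemma}\label{lem:fd}
Let $[g]_i=(f(x+h_ie_i)-f(x))/h_i$, where $0<|h_i|\leq\tau$ for $i=1,\dots,n$. Then $\|\nabla f(x)-g\|\leq\frac{L}{2}\tau\sqrt{n}$.
\end{lemma}
\begin{proof}
By \eqref{taylor} with $d=h_ie_i$, each entry of $\nabla f(x)-g$ has absolute value at most $L\tau/2$.
\end{proof}

Our potential is defined, for $r,\Delta>0$, by
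\begin{equation}\label{V}
V_r(\Delta)=\log_2 r+\left|\log_2\frac{\Delta}{r}\right|=\log_2\max\left\{\Delta,\frac{r^2}{\Delta}\right\}.
\end{equation}
These formulas show that $V_r(\Delta)\geq\log_2r$, that $V_r(\Delta)=\log_2\Delta$ for $\Delta\geq r$, and that $V_r(\Delta)$ is nondecreasing in $r$.

\section{The Trust-Region Method and Its Complexity}\label{sec:3}

We first recall the method of Davar and Grapiglia.

\medskip
\noindent\textbf{Algorithm 1: TRFD-S} \cite{DG}

\smallskip
\noindent\textbf{Step 0.} The inputs are $x_0\in\Omega$, $\epsilon,\sigma>0$ and $\alpha,\kappa\in(0,1)$. Put $\tau_0=\epsilon/(\sigma\sqrt n)$, pick radii with $\tau_0\sqrt n\leq\Delta_0\leq\Dm$, and start from $k=0$.

\smallskip
\noindent\textbf{Step 1.} Put $[g_k]_i=(f(x_k+\tau_ke_i)-f(x_k))/\tau_k$ for $i=1,\dots,n$, and pick a symmetric matrix $H_k\neq0$.

\smallskip
\noindent\textbf{Step 2.} With $m_k(d)=f(x_k)+\langle g_k,d\rangle+\frac12\langle H_kd,d\rangle$ and $\eta_k=\eta(x_k,g_k)$, find $d_k$ satisfying $\|d_k\|\leq\Delta_k$, $x_k+d_k\in\Omega$ and
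\begin{equation}\label{cauchy}
p_k:=m_k(0)-m_k(d_k)\geq\kappa\,\eta_k\min\left\{\Delta_k,\frac{\eta_k}{\|H_k\|}\right\}.
\end{equation}

\noindent\textbf{Step 3.} Let $\rho_k=(f(x_k)-f(x_k+d_k))/p_k$. If $\rho_k\geq\alpha$, accept the step: $x_{k+1}=x_k+d_k$, $\Delta_{k+1}=\min\{2\Delta_k,\Dm\}$ and $\tau_{k+1}=\tau_k$. Iteration $k+1$ then begins at Step 1.

\smallskip
\noindent\textbf{Step 4.} If $\rho_k<\alpha$, reject the step: $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. When $\tau_k\sqrt n\leq\Delta_{k+1}$, iteration $k+1$ inherits $\tau_k$, $g_k$ and $H_k$ and begins at Step 2. Otherwise it begins at Step 1 with $\tau_{k+1}=\tau_k/2$.

\medskip
The iterates are feasible, and the values $f(x_k)$ are nonincreasing. We only use iterations with $\psi(x_k)\geq(L/\sigma)\epsilon$. For these, \eqref{pred} below shows that $p_k>0$, so $\rho_k$ is well defined. The model Hessians are taken to be bounded:
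\begin{mdframed}
\textbf{A3.} For some $M>0$, we have $\|H_k\|\leq M$ at every iteration.
\end{mdframed}
From now on, let
\[
\eb=\frac{L}{\sigma}\,\epsilon,\qquad C=\frac{8L+4M}{(1-\alpha)\kappa}.
\]
Since $C\geq L$, Step 0 gives
\begin{equation}\label{init}
\eb/C\leq\eb/L=\tau_0\sqrt n\leq\Delta_0\leq\Dm .
\end{equation}

The finite differences enter the analysis only through the following two estimates.

\begin{lemma}\label{lem:model}
Under A1--A3, every iteration satisfies
\[
\eta_k\geq\psi(x_k)-\eb/2\qquad\text{and}\qquad f(x_k+d_k)-m_k(d_k)\leq(2L+M)\Delta_k^2 .
\]
\end{lemma}
\begin{proof}
The ratio $\tau_k\sqrt n/\Delta_k$ is initially at most $1$. It can grow only in the first branch of Step 4, which is taken only if the new ratio is at most $1$. Also, $\tau_k\sqrt n\leq\tau_0\sqrt n=\eb/L$. Since $g_k$ is reused only when $x_k$ and $\tau_k$ are unchanged, Lemma \ref{lem:fd} gives
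\[
\|\nabla f(x_k)-g_k\|\leq\tfrac12\min\{\eb,\ L\Delta_k\}.
\]
Hence $-\langle g_k,s\rangle\geq-\langle\nabla f(x_k),s\rangle-\Dm\eb/2$ for $\|s\|\leq\Dm$, and maximizing as in \eqref{psi} proves the first claim. For the second, \eqref{taylor} and A3 give
\[
f(x_k+d_k)-m_k(d_k)\leq\langle\nabla f(x_k)-g_k,d_k\rangle+\tfrac{L+M}{2}\|d_k\|^2\leq\tfrac{2L+M}{2}\Delta_k^2 .\qedhere
\]
\end{proof}

We now prove the one-step inequality.

\begin{lemma}\label{lem:step}
Assume A1--A3. If $\psi(x_k)\geq w\geq\eb$ and $0<r\leq\min\{w/C,\Dm\}$, then
\begin{equation}\label{key}
1+V_r(\Delta_{k+1})-V_r(\Delta_k)\leq\frac{4\left(f(x_k)-f(x_{k+1})\right)}{\alpha\kappa\,wr}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:model} gives $\eta_k\geq w/2\geq Cr/2\geq2Mr$. So \eqref{cauchy} implies
\begin{equation}\label{pred}
p_k\geq\frac{\kappa w}{2}\min\{\Delta_k,2r\}>0 .
\end{equation}

\noindent\textbf{Case I}: $\rho_k<\alpha$. From $w\geq Cr$ we get $(1-\alpha)\kappa w/2\geq(2L+M)\,2r$. By \eqref{pred} and Lemma \ref{lem:model},
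\begin{align*}
(2L+M)\,2r\min\{\Delta_k,2r\}&\leq(1-\alpha)p_k<(1-\rho_k)p_k\\
&=f(x_k+d_k)-m_k(d_k)\leq(2L+M)\Delta_k^2 .
\end{align*}
This is impossible if $\Delta_k\leq2r$. Hence $\Delta_k$ and $\Delta_{k+1}=\Delta_k/2$ both exceed $r$, and both sides of \eqref{key} are zero.

\smallskip
\noindent\textbf{Case II}: $\rho_k\geq\alpha$. Write $\Delta_k=2^zr$ with $z\in\R$. Since $f(x_k)-f(x_{k+1})\geq\alpha p_k$, \eqref{pred} shows that the right-hand side of \eqref{key} is at least $2\min\{2^z,1\}$. Since $V_r$ is increasing on $[r,\infty)$ and $\Dm\geq r$, we have $V_r(\Delta_{k+1})\leq V_r(2\Delta_k)$. The left-hand side of \eqref{key} is therefore at most
\[
1+|z+1|-|z|=2\min\{\max\{1+z,0\},1\}\leq2\min\{2^z,1\},
\]
where we used $1+z\leq e^z\leq2^z$ for $z\leq0$.
\end{proof}

\subsection{Worst-Case Complexity in the Nonconvex Case}

For the main theorem, $f$ only has to be bounded below.
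\begin{mdframed}
\textbf{A4.} We have $f\geq f_{low}$ on $\Omega$, for some $f_{low}\in\R$.
\end{mdframed}

\begin{theorem}\label{thm:main}
Assume A1--A4, and let $T_g(\epsilon)=\inf\{k\geq0:\psi(x_k)\leq\eb\}$. Then
\begin{equation}\label{main}
T_g(\epsilon)\leq\frac{(32L+16M)(f(x_0)-f_{low})}{\alpha(1-\alpha)\kappa^2}\,\eb^{-2}
+\log_2\left(\frac{(8L+4M)\Delta_0}{(1-\alpha)\kappa}\,\eb^{-1}\right).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{init}, Lemma \ref{lem:step} applies to every $k<T_g(\epsilon)$ with $w=\eb$ and $r=\eb/C\leq\Delta_0$. For any integer $0\leq T\leq T_g(\epsilon)$, summing \eqref{key} over $k<T$ gives
\[
T\leq\frac{4C(f(x_0)-f(x_T))}{\alpha\kappa\,\eb^2}+V_r(\Delta_0)-V_r(\Delta_T)
\leq\frac{4C(f(x_0)-f_{low})}{\alpha\kappa\,\eb^2}+\log_2\frac{\Delta_0}{r}.
\]
The last expression is the right-hand side of \eqref{main}.
\end{proof}

This proves \cite[Theorem 3.10]{DG}, whose bound is the right-hand side of \eqref{main} plus one.

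\begin{remark}\label{rem:fe}
Including $f(x_0)$, the first $T$ iterations use at most $1+(n+1)T\leq(n+1)(T+1)$ values of $f$. So Theorem \ref{thm:main} also gives the explicit $\mathcal{O}(n\eb^{-2})$ evaluation bound of \cite[Corollary 3.11]{DG}.
\end{remark}

\subsection{Worst-Case Complexity in the Convex Case}

When better lower bounds on $\psi(x_k)$ are known, we let $r$ follow them. The results below hold for every $R\in[\Delta_0,\Dm]$, a parameter of the analysis only. The choice $R=\Delta_0$ recovers the theorems of \cite{DG}. Put
\[
\Lambda_R=\log_2\left(\frac{CR^2}{\Delta_0\,\eb}\right).
\]
This number is nonnegative by \eqref{init}, and $\Lambda_{\Delta_0}$ is the logarithmic term of \eqref{main}.

\begin{lemma}\label{lem:sum}
Assume A1--A3. Let $w_0\geq\dots\geq w_N\geq\eb$ satisfy $\psi(x_k)\geq w_k$ for $k=0,\dots,N$, and let $B=\max\{C,w_0/R\}$. Then
\[
N\leq\frac{4B}{\alpha\kappa}\sum_{k=0}^{N-1}\frac{f(x_k)-f(x_{k+1})}{w_k^2}+\Lambda_R .
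\]
\end{lemma}
\begin{proof}
The radii $r_k=\min\{w_k/C,R\}$ are nonincreasing and satisfy $r_k\geq w_k/B$. Since $V_r$ is nondecreasing in $r$, Lemma \ref{lem:step} with $(w,r)=(w_k,r_k)$ gives
\[
1+V_{r_{k+1}}(\Delta_{k+1})-V_{r_k}(\Delta_k)\leq\frac{4B}{\alpha\kappa}\cdot\frac{f(x_k)-f(x_{k+1})}{w_k^2}.
\]
Sum over $k<N$. The end terms satisfy $V_{r_0}(\Delta_0)\leq V_R(\Delta_0)=\log_2(R^2/\Delta_0)$ and, by \eqref{init}, $V_{r_N}(\Delta_N)\geq\log_2r_N\geq\log_2(\eb/C)$.
\end{proof}

We apply this lemma first under convexity.
\begin{mdframed}
\textbf{A5.} The function $f$ is convex.\\
\textbf{A6.} The minimum of $f$ over $\Omega$ is attained at some $x^*$, and
\[
D_0=\sup\{\|x-x^*\|:\ x\in\Omega,\ f(x)\leq f(x_0)\}<\infty .
\]
\end{mdframed}
Here and in the next subsection, $\delta_k=f(x_k)-f(x^*)$.

\begin{theorem}\label{thm:convex}
Assume A1--A3, A5, A6 and $\Dm\geq D_0$. Let $T_f(\epsilon)=\inf\{k\geq0:\delta_k\leq\Dm\eb\}$. Then
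\[
T_f(\epsilon)\leq\frac{4\beta_R}{\alpha\kappa}\,\eb^{-1}+\Lambda_R+1,
\qquad\text{where}\quad\beta_R=\max\left\{\frac{\delta_0}{R},\ C\Dm\right\}.
\]
\end{theorem}
\begin{proof}
Let $0\leq N<T_f(\epsilon)$. For $k\leq N$, the vector $s=x^*-x_k$ is admissible in \eqref{psi}, so convexity gives $\psi(x_k)\geq w_k:=\delta_k/\Dm>\eb$. As $\delta_k$ is nonincreasing,
\[
\sum_{k=0}^{N-1}\frac{\delta_k-\delta_{k+1}}{w_k^2}
\leq\Dm^2\sum_{k=0}^{N-1}\left(\frac1{\delta_{k+1}}-\frac1{\delta_k}\right)
\leq\frac{\Dm^2}{\delta_N}\leq\frac{\Dm}{\eb}.
\]
Lemma \ref{lem:sum}, in which $B=\beta_R/\Dm$, now yields $N\leq4\beta_R/(\alpha\kappa\eb)+\Lambda_R$ for every such $N$.
\end{proof}

Since $\beta_{\Delta_0}$ is the constant $\beta$ of \cite{DG}, the case $R=\Delta_0$ is \cite[Theorem 3.19]{DG} with the additive constant $2$ lowered to $1$. Their Corollary 3.20 follows as in Remark \ref{rem:fe}.

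\subsection{Worst-Case Complexity for P-L Functions}

Now let $\Omega=\R^n$, and replace convexity by the P-L inequality.
\begin{mdframed}
\textbf{A7.} There are a global minimizer $x^*$ of $f$ and a constant $\mu>0$ such that $\|\nabla f(x)\|^2\geq2\mu(f(x)-f(x^*))$ for all $x\in\R^n$.
\end{mdframed}
Let $T_{PL}(\epsilon)=\inf\{k\geq0:\delta_k\leq\eb^2/\mu\}$. If $\delta_0\leq\eb^2/\mu$, then $T_{PL}(\epsilon)=0$ and there is nothing to bound.

\begin{theorem}\label{thm:pl}
Assume A2, A3, A7, $\Omega=\R^n$ and $\delta_0>\eb^2/\mu$. Then
\[
T_{PL}(\epsilon)\leq\frac{2B_R}{\alpha\kappa\mu}\log\left(\mu\delta_0\,\eb^{-2}\right)+\Lambda_R+1,
\qquad\text{where}\quad B_R=\max\left\{\frac{\sqrt{2\mu\delta_0}}{R},\ C\right\}.
\]
\end{theorem}
\begin{proof}
Let $0\leq N<T_{PL}(\epsilon)$. For $k\leq N$, A7 gives $\psi(x_k)\geq w_k:=\sqrt{2\mu\delta_k}>\eb$. Using $1-t\leq-\log t$ for $t>0$,
\[
\sum_{k=0}^{N-1}\frac{\delta_k-\delta_{k+1}}{w_k^2}
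=\frac1{2\mu}\sum_{k=0}^{N-1}\left(1-\frac{\delta_{k+1}}{\delta_k}\right)
\leq\frac1{2\mu}\log\frac{\delta_0}{\delta_N}
\leq\frac1{2\mu}\log\left(\mu\delta_0\,\eb^{-2}\right).
\]
The claim follows from Lemma \ref{lem:sum}, in which $B=B_R$.
\end{proof}

\begin{remark}
The bound of \cite[Theorem 3.25]{DG} is written in a different form. With $B=B_{\Delta_0}$, it reads
\[
\frac{2\log(\mu\delta_0\,\eb^{-2})}{|\log(1-q)|}+\Lambda_{\Delta_0}+2,
\qquad q=\frac{\alpha\kappa(4L+2M)}{\gamma^2},\qquad\gamma=\frac{B}{\sqrt{2\mu}} .
\]
To deduce it from Theorem \ref{thm:pl}, we check that $|\log(1-q)|\leq\theta:=\alpha\kappa\mu/B$. Taking $d=-\nabla f(x_0)/L$ in \eqref{taylor} gives $\delta_0\geq\|\nabla f(x_0)\|^2/(2L)\geq\mu\delta_0/L$. Hence $\mu\leq L\leq B$ and $\theta\leq\alpha$. From $B\geq C$ we get $q=\theta(8L+4M)/B\leq(1-\alpha)\theta\leq\alpha$. Therefore $|\log(1-q)|\leq q/(1-q)\leq\theta$, as required. Corollary 3.26 of \cite{DG} follows as in Remark \ref{rem:fe}.
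\end{remark}

\begin{remark}\label{rem:small}
Step 0 allows $\Delta_0=\eb/L$. For this choice, $\beta$ and $\gamma$ grow like $\eb^{-1}$ as $\epsilon\to0$. The convex and P-L iteration bounds of \cite{DG} are then of order $\eb^{-2}$ and $\eb^{-2}\log(\eb^{-1})$. With $R=\Dm$, the constants $\beta_R$ and $B_R$ do not involve $\Delta_0$, and $\Lambda_R\leq\log_2(CL\Dm^2\eb^{-2})$. So, for fixed $\Dm$, Theorems \ref{thm:convex} and \ref{thm:pl} give $\mathcal{O}(n\eb^{-1})$ and $\mathcal{O}(n\log(\eb^{-1}))$ evaluations, uniformly over all admissible $\Delta_0$.
\end{remark}

\subsection{Unrelaxable Bound Constraints}

Let $\Omega=[\ell,u]$ be a box with $\ell_i<u_i$ for all $i$, outside which $f$ cannot be evaluated. The variant in \cite[Section 3.4]{DG} changes only Step 1. In coordinate $i$, it uses the longer of the forward step $\min\{u_i-[x_k]_i,\tau_k\}$ and the backward step $\min\{[x_k]_i-\ell_i,\tau_k\}$. The resulting signed step satisfies $0<|h_i|\leq\tau_k$, so Lemma \ref{lem:fd} applies. Theorems \ref{thm:main} and \ref{thm:convex} therefore hold for this variant, with the same proofs.

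\section{Conclusion}

Until the target accuracy is reached, each iteration of TRFD-S either decreases $f$ substantially or moves the radius towards a reference value. Inequality \eqref{key} measures both kinds of progress on one scale. Summing it with a fixed reference radius proves the nonconvex theorem of Davar and Grapiglia. Summing it with a decreasing reference radius proves their convex and P-L theorems, and shows that a small initial radius costs only an additive logarithmic term.

\end{document}
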